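\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\ak}{\mathcal{A}_k}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hp}{h_{\mathrm{pre}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inter}{int}

\title{\LARGE \bf Decentralized set-valued state estimation of stable linear plants:\\ automaton size and preimage entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized set-valued estimation replaces one $\ell$-complete automaton by $p$ automata driven by coarse signals, and intersects their state sets. This article asks how slowly the total number of automaton states can grow with $\ell$ if the intersection must be exact and the sensors may aggregate blocks of any fixed length. The plants are stable, invertible linear systems on a compact convex invariant set, with a finite input set $U$ and a polyhedral output quantizer. Decompositions based on non-deterministic chains are shown to leave the monolithic growth rate $h=\log|U|$ unchanged. A decomposition based on Behrend's sphere argument achieves every rate above $\max\{h/p,\hp\}$, where the preimage entropy $\hp$ is the growth rate of the number of input strings that can lead to one state. For controllable plants in general position, no exact scheme does better.
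\end{abstract}

\section{Introduction}
\label{sec:intro}

A set-valued estimator returns all states of a plant that agree with the observed signals. If the external signal space is finite, these sets can be computed offline and attached to the states of an $\ell$-complete approximation \cite{moor}, an automaton that remembers the last $\ell$ symbols. Its size is typically exponential in $\ell$. Decentralized schemes \cite{wodes,chains,symbolic} therefore feed $p$ automata with coarsened signals and intersect the resulting sets. Bajcinca, Kouhi, Nenchev and Raisch \cite{chains} proved that the intersection is exact if the signal space is partitioned into non-deterministic chains, every sensor reports the chain, and the sensors jointly determine the symbol. They assessed the saving through alphabet sizes and a two-tank example, and left the best choice of decomposition open.

In this article we ask whether additional sensors keep lowering the exponential growth rate of the automata and, if not, which property of the plant stops them. We consider stable, invertible linear plants with a finite input set $U$, a polyhedral output quantizer and a compact convex invariant state set. Sensors may aggregate blocks of any fixed length. The monolithic automaton grows at the rate $h=\log|U|$, and we show that the same is true of every scheme based on non-deterministic chains. Nevertheless, the infimum $R_p$ of the rates of exact schemes with $p$ sensors satisfies
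\begin{equation}
\label{eq:main}
R_p\le\max\{h/p,\ \hp\},
\end{equation}
with equality if the plant is controllable and in general position. Here $\hp$ measures how many input strings can end in the same state, and $\hp<h$ whenever $|U|\ge2$. For such plants the rate is thus divided perfectly among the sensors until it reaches $\hp$, and further sensors do not lower it. For the two-tank dynamics of \cite{chains} on an invariant box, two sensors bring the growth factor per step from $9$ arbitrarily close to $3$, and this is optimal. Size always means the number of automaton states; the cost of describing each stored set is not counted.

The upper bound rests on a link between exact decompositions and graphs that split into large induced matchings. Ruzsa and Szemer\'edi \cite{rs} obtained such graphs from Behrend's sphere argument \cite{behrend}. Our aggregation functions are a $p$-sensor version of that idea, in a lattice form close to \cite{ams}. The quantity $\hp$ adapts the pointwise preimage entropy of \cite{hurley,np} to systems with inputs, and for scalar plants with exponential separation we evaluate it by a theorem of Shmerkin \cite{shmerkin}. The entropy of a single coarsened signal is studied in \cite{quotient}, and data-rate trade-offs between subsystems in \cite{network}. Neither work concerns exact intersections. To our knowledge, the optimal growth rate of such schemes has not been determined before.

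Section~\ref{sec:prelim} introduces the plants and the two entropies. Section~\ref{sec:scheme} develops the new decomposition for general state machines. Section~\ref{sec:complexity} applies it to linear plants, proves the lower bounds and ends with examples.

Concerning notation, $W^\ell$ is the set of strings $w=w(0)\ldots w(\ell-1)$ over $W$, and juxtaposition denotes concatenation. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. The interior and the boundary of $X$ are $\inter X$ and $\partial X$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{State machines \& state sets}

As in \cite{chains}, let $P=(X,W,\Delta,X)$ be a non-blocking state machine with a finite signal space $W$ and a transition relation $\Delta\subseteq X\times W\times X$, in which every state is initial. The \emph{prediction} $\rho(w)$ is the set of end states of the paths labeled $w$; for the empty string it is $X$. The \emph{estimate} $\chi(w\omega)$ consists of the states in $\rho(w)$ that have an outgoing transition labeled $\omega$. The admissible strings of length $\ell$ form the set
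\[
\B_\ell:=\{w\in W^\ell;\ \rho(w)\neq\emptyset\}.
\]
Substrings of admissible strings are admissible. The monolithic $\ell$-complete estimator has one state for each admissible string of length at most $\ell$.

We call $P$ \emph{injective} if every state has at most one predecessor under each symbol. A set $\Omega\subseteq W$, with its transitions, is a \emph{non-deterministic chain} \cite{chains} if
\begin{itemize}
\item[(i)] every state enables at most one symbol of $\Omega$, and
\item[(ii)] every state has at most one predecessor under all symbols of $\Omega$ together.
\end{itemize}
Thus $W$ can be partitioned into such chains exactly when $P$ is injective. These notions also apply to the \emph{$N$-step machine}, whose symbols are the blocks $\omega\in\B_N$ and whose transitions are given by the paths of length $N$.

\subsection{Linear plants \& entropies}

\begin{definition}
\label{def:plant}
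A \emph{linear plant} is a system
\[
x(t+1)=Ax(t)+u(t),\qquad y(t)=q(x(t)),
\]
with the following properties. The matrix $A\in\R^{n\times n}$ is invertible and has spectral radius less than one. The inputs range over a finite nonempty set $U\subset\R^n$. The state set $X$ is compact and convex, has nonempty interior, and satisfies $AX+U\subseteq X$. The value of $q:X\to Y$ is determined by the signs of $s\ge0$ nonconstant affine functions, whose zero sets are the \emph{threshold hyperplanes}.
\end{definition}

An input matrix can be absorbed into $U$. The plant is a deterministic, injective state machine over $W=U\times Y$. An input string $u\in U^\ell$ moves the state by the affine bijection
\begin{equation}
\label{eq:fu}
f_u(x)=A^\ell(x+c_u),\qquad c_u:=\sum_{i=0}^{\ell-1}A^{-i-1}u(i).
\end{equation}
For fixed $u$, the output string is determined by the signs of $s\ell$ affine functions of $x(0)$. An arrangement of $s\ell$ hyperplanes in $\R^n$ has at most $C_1\ell^n$ faces, with $C_1$ depending on $s$ and $n$ only. Each input string therefore admits at most $C_1\ell^n$ output strings, and
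\begin{equation}
\label{eq:count}
|U|^\ell\le|\B_\ell|\le C_1\ell^n|U|^\ell .
\end{equation}
Hence the monolithic estimator grows at the rate $h:=\log|U|$.

Next, count the input strings that can lead to one state:
\[
M_\ell:=\max_{\xi\in X}\ |\{u\in U^\ell;\ \xi\in f_u(X)\}|.
\]
If $\xi\in f_{uu'}(X)$, then $\xi\in f_{u'}(X)$ by invariance, and $f_{u'}^{-1}(\xi)\in f_u(X)$. So $M_{\ell+\ell'}\le M_\ell M_{\ell'}$, and the \emph{preimage entropy}
\[
\hp:=\lim_{\ell\to\infty}\tfrac1\ell\log M_\ell=\inf_{\ell\ge1}\tfrac1\ell\log M_\ell
\]
is well defined. Put $\lambda:=-\log|\det A|$. The $|U|^\ell$ sets $f_u(X)$ lie in $X$ and each has volume $e^{-\lambda\ell}\vol X$, so that
\begin{equation}
\label{eq:volume}
\hp\ge\max\{0,\ h-\lambda\}.
\end{equation}
By stability, two sufficiently long input strings that differ only in the last input give disjoint sets $f_u(X)$. Consequently, $\hp<h$ if $|U|\ge2$.

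\section{Decentralized block scheme}
\label{sec:scheme}

\subsection{Block decomposition}

Fix a block length $N$ and aggregation functions
\[
\ak:\B_N\to V_k,\qquad k\in\{1,\ldots,p\}.
\]
They are required to be \emph{consistent}, meaning that their values jointly determine the block. Write a nonempty admissible string as $w=\omega^1\cdots\omega^i w'$, with blocks $\omega^j\in\B_N$ and a tail $w'$ of length between $1$ and $N$. The \emph{record} of sensor $k$ is
\[
v_k(w):=\big(\ak(\omega^1)\cdots\ak(\omega^i),\ w'\big).
\]
The local sets $\chi_k(v)$ and $\rho_k(v)$ are the unions of $\chi(w)$ and $\rho(w)$, respectively, over all admissible $w$ with $v_k(w)=v$.

This \emph{block scheme} is the scheme of \cite{chains} for the $N$-step machine, with the current block kept unaggregated so that estimates are available at every instant. A local automaton of depth $\ell$ uses records as its states. It aggregates a complete tail when the next symbol arrives, and it discards the oldest block once the rest covers $\ell$ instants. Its window is thus shorter than $\ell+N$.

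\begin{definition}
A block scheme is \emph{exact} if
\[
\cap_{k=1}^p\chi_k(v_k(w))=\chi(w),\quad
\cap_{k=1}^p\rho_k(v_k(w))=\rho(w)
\]
for all nonempty admissible $w$. Its \emph{rate} is
\[
\limsup_{\ell\to\infty}\tfrac1\ell\log Z(\ell),\qquad
Z(\ell):=\sum_{k=1}^p|v_k(\B_\ell)|.
\]
The infimum of the rates of all exact block schemes with $p$ sensors is denoted by $R_p$.
\end{definition}

The rate is the growth exponent of the total number of states of the local automata. Consistency gives $\prod_k|v_k(\B_\ell)|\ge|\B_\ell|$, while $|v_k(\B_\ell)|\le|\B_\ell|$. By \eqref{eq:count}, the rate of every block scheme for a linear plant lies between $h/p$ and $h$.

\subsection{Separating decompositions}

The exactness proof in \cite{chains} proceeds backwards in time, one symbol after another. The following condition is enough to run that argument.

\begin{definition}
Functions $\mathcal A_1,\ldots,\mathcal A_p$ on $\B_N$ are \emph{separating} if, for all $\omega,\omega_1,\ldots,\omega_p\in\B_N$, the conditions
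\begin{equation}
\label{eq:sep}
\ak(\omega_k)=\ak(\omega)\ \text{ for all }k,\qquad
\cap_{k=1}^p\rho(\omega_k)\neq\emptyset
\end{equation}
imply $\omega_1=\dots=\omega_p=\omega$.
\end{definition}

\begin{proposition}
\label{prop:exact}
For an injective machine, separating functions are consistent and define an exact block scheme.
\end{proposition}
\begin{proof}
Consistency follows by taking all $\omega_k$ equal in \eqref{eq:sep}. The intersections always contain the monolithic sets.

Conversely, let $\xi\in\cap_k\rho_k(v_k(w))$. For each $k$ there is a path ending in $\xi$ whose label $w_k$ satisfies $v_k(w_k)=v_k(w)$. All labels have the tail of $w$, so by injectivity the paths coincide along the tail. Suppose they are in a common state at the end of some block. The corresponding blocks of $w,w_1,\ldots,w_p$ then satisfy \eqref{eq:sep} and are equal. By injectivity, the paths are also in a common state at the beginning of this block. Induction gives $w_k=w$ for all $k$, hence $\xi\in\rho(w)$.

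If $\xi\in\cap_k\chi_k(v_k(w))$, then $\xi$ enables the last symbol of $w$, which belongs to the tail. The same argument, started one step earlier, gives $\xi\in\chi(w)$.
\end{proof}

\subsection{Clustered chains}
\label{sec:clustered}

\begin{definition}
A set $\Omega\subseteq\B_N$ is a \emph{clustered chain of width $M$} if it is partitioned into clusters of at most $M$ blocks, such that $\rho(\omega)\cap\rho(\omega')=\emptyset$ whenever $\omega$ and $\omega'$ belong to different clusters.
\end{definition}

By (i) and (ii), a non-deterministic chain is a clustered chain of width one. A chain of width $M$ can be split into $M$ chains of width one by telling every sensor the position of the block within its cluster. For $m$ blocks in full clusters, this leads to about $M(m/M)^{1/p}$ symbols per sensor. We show that roughly $M+m^{1/p}$ symbols suffice. The idea is to give each sensor a differently shifted copy of the position, so that the shifts also identify the cluster.

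Let $m=|\B_N|$, and let $\B_N$ be partitioned into $r$ clustered chains of width $M$. Within each chain, collect the clusters whose sizes lie in $(D/2,D]$ into one \emph{group}, for $D=1,2,4,\ldots$ There are at most $r(2+\log_2M)$ nonempty groups. Each has $D\le2M$ and contains at most $2m/D$ clusters. For a given group, put
\[
d:=\lceil\sqrt{\log 2M}\,\rceil,\quad
K:=\lceil D^{1/d}\rceil,\quad
L:=\lceil(2m)^{1/p}/D\rceil,
\]
and let $G:=\{0,\ldots,K-1\}^d\subset\mathbb Z^d$. Then $|G|\ge D$ and $|G|^{p-1}L^p\ge2m/D$. The clusters of the group can therefore be given distinct labels
\[
(z_2,\ldots,z_p;\ e_1,\ldots,e_p)\in G^{p-1}\times\{1,\ldots,L\}^p,
\]
and the blocks within each cluster distinct positions $\beta\in G$. Set $z_1:=0$. The \emph{signature} of a block $\omega$ with these data is
\[
\sigma(\omega):=\big(\|z_l\|^2,\ \|\beta+z_l\|^2\big)_{l=1}^p ,
\]
and the aggregation functions are
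\begin{equation}
\label{eq:agg}
\ak(\omega):=\big(\text{group of }\omega,\ \sigma(\omega),\ e_k,\ \beta+z_k\big).
\end{equation}

To see that they are separating, assume \eqref{eq:sep}. All $\omega_k$ have the group and the signature of $\omega$. Their predictions have a common point, so they lie in a single cluster. Let its label be $(z';e')$, with $z'_1:=0$, and let $\beta_k$ be the position of $\omega_k$. The last two entries of \eqref{eq:agg} give
\begin{equation}
\label{eq:shift}
e'_k=e_k,\qquad \beta_k=\beta+(z_k-z'_k).
\end{equation}
In particular, $\beta_1=\beta$. Hence $\sigma(\omega_1)=\sigma(\omega)$ states that $\|z'_k\|=\|z_k\|$ and $\|\beta+z'_k\|=\|\beta+z_k\|$ for all $k$. Expanding the squares shows that $\beta$ is orthogonal to $z_k-z'_k$. By \eqref{eq:shift},
\[
\|\beta_k\|^2=\|\beta\|^2+\|z_k-z'_k\|^2 .
\]
But the entry $l=1$ of $\sigma(\omega_k)=\sigma(\omega)$ states that $\|\beta_k\|=\|\beta\|$. Thus $z'_k=z_k$ and $\beta_k=\beta$ for every $k$. So all $\omega_k$ have the cluster label and the position of $\omega$, and they equal $\omega$.

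It remains to count. Each of the $2p$ numbers in a signature takes at most $4dK^2$ values, so each group contributes at most
\[
(4dK^2)^{2p}\cdot L\cdot(2K)^d
\]
symbols to $V_k$. We have $K\le2D^{1/d}\le2\exp(d)$, hence $(2K)^d\le4^dD$. Also, $LD\le(2m)^{1/p}+D\le2(m^{1/p}+M)$. The remaining factors, including $2+\log_2M$, are at most exponential in $d$. We have proved the following.

\begin{theorem}
\label{thm:cluster}
Let the $m$ blocks in $\B_N$ be partitioned into $r$ clustered chains of width $M$. Then for every $p$ there are separating aggregation functions with
\begin{equation}
\label{eq:size}
|V_k|\le r\,(M+m^{1/p})\exp\!\big(\kappa_p\sqrt{\log2M}\,\big),
\end{equation}
where $\kappa_p$ depends on $p$ only. If the machine is injective, the resulting block scheme is exact.
\end{theorem}

The last factor in \eqref{eq:size} cannot be replaced by a constant. Take $p=2$ and one chain of $M$ clusters of size $M$, where the predictions in each cluster share a point. Regard the blocks as the edges of a bipartite graph on $V_1$ and $V_2$. Separation says that each cluster is an induced matching. By \cite{rs}, a graph on $O(M)$ vertices that is a union of $M$ induced matchings has $o(M^2)$ edges, whereas this graph has $M^2$.

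\section{Space complexity for linear plants}
\label{sec:complexity}

Throughout this section, $P$ is a linear plant in the sense of Definition~\ref{def:plant}.

\subsection{Schemes based on non-deterministic chains}

We first examine the decomposition rule of \cite{chains}, allowing it any block length, as well as its relaxation to chains of width one.

\begin{proposition}
\label{prop:chains}
Consider a block scheme in which $\B_N$ is partitioned into chains and each $\ak(\omega)$ determines the chain of $\omega$.
\begin{itemize}
\item[(a)] If these are non-deterministic chains of the $N$-step machine, the rate equals $h$.
\item[(b)] If they are clustered chains of width one, the rate is at least $h-(1-1/p)\lambda$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\ell$ be a multiple of $N$. For each $u\in U^\ell$, select a string $w_u\in\B_\ell$ with input $u$ whose set $I_u$ of compatible initial states has volume at least $\vol X/(C_1\ell^n)$. Then $\vol\rho(w_u)=e^{-\lambda\ell}\vol I_u$.

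Consider the selected strings that share a given sequence of chains. In case (a), a state and a chain determine the next block by (i), and hence the next state. The sets $I_u$ of these strings are therefore disjoint, and there are at most $E:=C_1\ell^n$ of them. In case (b), a state and a chain determine the preceding block, and hence the preceding state. The sets $\rho(w_u)$ are then disjoint, and there are at most $E:=C_1\ell^ne^{\lambda\ell}$ of them.

If a sequence of chains is shared by $b$ selected strings, then by consistency some sensor maps them to at least $b^{1/p}\ge bE^{1/p-1}$ aggregated strings. Different sequences of chains give different aggregated strings. Append one admissible symbol to each $w_u$ as a tail and sum over the sequences to obtain
\[
Z(\ell+1)\ge|U|^\ell E^{1/p-1}.
\]
Both claims follow, since no rate exceeds $h$.
\end{proof}

\subsection{Achievable rates}

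By \eqref{eq:fu}, the prediction of a block with input string $u\in U^N$ lies in $A^N(X+c_u)$. We cluster the blocks according to the location of $c_u$.

Choose $\delta>0$ such that $X$ contains a cube $x_0+[0,\delta]^n$, and an integer $J$ with $(J-1)\delta>\diam X$. Define the cluster of a block by the vector $\iota=\lfloor c_u/\delta\rfloor\in\mathbb Z^n$, and its chain by $\iota$ modulo $J$, both componentwise. There are at most $J^n$ chains, whatever the value of $N$.

For blocks in different clusters of the same chain, $\|c_u-c_{u'}\|\ge(J-1)\delta>\diam X$, so their predictions are disjoint. Within the cluster $\iota$, all sets $X+c_u$ contain the point $x_0+\delta\iota+(\delta,\ldots,\delta)$. A cluster thus involves at most $M_N$ input strings, and at most $C_1N^nM_N$ blocks.

Apply Theorem~\ref{thm:cluster} with this width, $r\le J^n$ and $m\le C_1N^n|U|^N$. It gives exact schemes with
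\[
\tfrac1N\log|V_k|\le\max\{h/p,\ \hp\}+o(1)\qquad(N\to\infty).
\]
Since $|v_k(\B_\ell)|\le|V_k|^{\ell/N}|W|^N$, the same expression bounds their rates. This establishes \eqref{eq:main}.

\begin{theorem}
\label{thm:upper}
For every linear plant and every $p\ge1$,
\[
h/p\ \le\ R_p\ \le\ \max\{h/p,\ \hp\}.
\]
In particular, $R_p=h/p$ if $\hp\le h/p$, and $R_p<h$ if $p\ge2$ and $|U|\ge2$.
\end{theorem}

\subsection{A lower bound for all exact schemes}

For the converse we assume controllability and general position, in the following form.
\begin{itemize}
\item[(C)] The vectors $A^i(\mu-\mu')$, with $0\le i<n$ and $\mu,\mu'\in U$, span $\R^n$.
\item[(G)] For distinct input strings $u,u'$ of equal length, $c_u-c_{u'}$ is nonzero and is not parallel to any line segment contained in $\partial X$.
\end{itemize}
If $X$ is an interval or an ellipsoid, (G) only says that distinct input strings of equal length move a given state to distinct states. If $X$ is a polytope, it says that $g^T(c_u-c_{u'})\ne0$ for every facet normal $g$. For any $g\neq0$, this expression is a nonzero polynomial in the entries of $A^{-1}$. So for given $U$ and given $X$ of these types, (G) excludes only a null set of matrices.

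The outputs cut the sets $f_u(X)$ into pieces. The next statement lets us avoid most of these cuts.

\begin{proposition}
\label{prop:plane}
Assume (C). There are $C_2>0$ and $\gamma\in(0,1)$ such that, for every hyperplane $H$ and every $j$, the fraction of strings $u\in U^j$ with $f_u(X)\cap H\neq\emptyset$ is at most $C_2\gamma^j$.
\end{proposition}
\begin{proof}
By (C) and compactness, there is $\eta>0$ such that every unit vector $g$ satisfies $|g^TA^i(\mu-\mu')|\ge\eta$ for some $i<n$ and $\mu,\mu'\in U$. Choose $j_1\ge n$ with $\diam(A^{j_1}X)<\eta$, and let $g$ be a unit normal of $H$. There are two strings in $U^{j_1}$, differing in one input, whose sets $f_u(X)$ are translates of each other by $A^i(\mu-\mu')$. They cannot both meet $H$.

Let $\phi_j$ be the largest fraction over all $H$. For $u'\in U^{j_1}$, the set $f_{uu'}(X)$ meets $H$ only if $f_{u'}(X)$ meets $H$ and $f_u(X)$ meets the hyperplane $f_{u'}^{-1}(H)$. Hence $\phi_{j+j_1}\le(1-|U|^{-j_1})\phi_j$, which gives the claim.
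\end{proof}

Now assume (C) and (G), and let $t$ be large. Let $\mathcal R$ be any family of subsets of $\R^n$ such that every $\rho(w)$, $w\in\B_t$, is an intersection of members of $\mathcal R$. We look for many predictions whose traces on one ray are strictly nested. Each of them will need its own member of $\mathcal R$. All implied constants below depend on the plant only.

\emph{Step 1: Strings with uninformative late outputs.}
Call an input string \emph{cut at time $i$} if the image of $X$ under its first $i$ inputs meets a threshold hyperplane. Fix $j_0$ with $sC_2\sum_{i\ge j_0}\gamma^i\le1/4$. Let $j\ge j_0$ be the least integer with $tsC_2\gamma^j\le1/4$. Then $j=O(\log t)$, and $j<t$ for large $t$.

Choose a set $\mathcal F$ of $M_{t-j}$ strings $u\in U^{t-j}$ whose sets $f_u(X)$ have a common point. Submultiplicativity gives $|\mathcal F|\ge M_t|U|^{-j}$. By \eqref{eq:fu}, the vectors $c_u$, $u\in\mathcal F$, are within distance $\diam X$ of each other.

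Fix $u\in\mathcal F$ and draw a prefix $\bar u\in U^j$ uniformly. By Proposition~\ref{prop:plane}, the string $\bar uu$ is cut at a time $i\le j$ with probability at most $sC_2\gamma^i$. For $j<i<t$, pull the threshold hyperplanes back through the first $i-j$ inputs of $u$; the probability is then at most $sC_2\gamma^j$. So with probability at least $1/2$, there is no cut at any of the times $j_0,\ldots,t-1$. By averaging, one prefix $\bar u$ has this property for at least half of the strings $u\in\mathcal F$. Fix this prefix and call those strings \emph{good}. If $u$ is good, the outputs under $\bar uu$ from time $j_0$ on do not depend on the initial state.

\emph{Step 2: Predictions that are translates.}
Pull the threshold hyperplanes at the times $0,\ldots,j_0-1$ back to time $0$ along $\bar u$. A hyperplane that meets $\inter X$ intersects $\partial X$ in a closed, relatively nowhere dense set, as one sees by radial projection from an interior point on that hyperplane. Hence there are $x^\circ\in\partial X$ and an open ball $O$ around $x^\circ$ such that the convex set $O\cap\inter X$ meets none of the pulled-back hyperplanes.

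All points of this set produce the same first $j_0$ outputs. Let $Q$ be the set of all initial states producing these outputs, so that
\begin{equation}
\label{eq:Q}
O\cap\inter X\subseteq Q\subseteq X .
\end{equation}
For good $u$, all states in $Q$ generate the same string $w_u\in\B_t$ under the input $\bar uu$, and no other state does. Therefore
\[
\rho(w_u)=A^t(Q+c_{\bar uu}),\qquad c_{\bar uu}=c_{\bar u}+A^{-j}c_u .
\]

\emph{Step 3: A ray with distinct exit points.}
Pick $o\in O\cap\inter X$. For small $c$, the point $o$ is interior to $X+c$. Let $\tau_c(\theta)$ be the distance at which the ray from $o$ in the unit direction $\theta$ leaves $X+c$. It is continuous in $(c,\theta)$. The segment from $o$ to $x^\circ$ lies in $O$. So there are $\varepsilon>0$ and a nonempty open set $\Theta$ of unit vectors such that, for $\|c\|\le\varepsilon$ and $\theta\in\Theta$, the ray stays in $O+c$ up to its exit point. By \eqref{eq:Q}, the points of the ray before the exit point belong to $Q+c$, and those after it do not.

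These choices depend only on the first $j_0$ inputs of $\bar u$. There are finitely many possibilities for them, so $\varepsilon$ can be taken independent of $t$.

The vectors $c_{\bar uu}$ form a set of diameter at most $\|A^{-1}\|^j\diam X=t^{O(1)}$. Cover it by $t^{O(1)}$ balls of radius $\varepsilon$. One ball, with center $c^*$, contains the vectors of
\[
b\ge M_t/t^{O(1)}
\]
good strings. Apply the bijection $x\mapsto A^{-t}x-c^*$ to their predictions and to the members of $\mathcal R$. The predictions become $Q+c^1,\ldots,Q+c^b$, with $\|c^i\|\le\varepsilon$.

Suppose that $\tau_{c^i}=\tau_{c^l}$ on a nonempty open subset of $\Theta$, for some $i\ne l$. Then $X+c^i$ and $X+c^l$ coincide near a common boundary point $x$. Take a nonzero linear functional that is maximal on $X+c^i$ at $x$. On $X+c^l$ it has a local maximum at $x$, which is global by convexity. Both $x-c^i$ and $x-c^l$ thus maximize it on $X$. Either they are equal or the segment between them lies in $\partial X$, and both cases contradict (G).

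The finitely many coincidence sets are therefore closed and nowhere dense in $\Theta$. Choose $\theta\in\Theta$ outside all of them, and renumber so that
\[
\tau_{c^1}(\theta)<\dots<\tau_{c^b}(\theta).
\]

\emph{Step 4: Counting.}
Choose $x_i$ on this ray after the $i$th exit point and, if $i<b$, before the next one. Then $x_i\notin Q+c^i$, but $x_i\in Q+c^l$ for all $l>i$. Since $Q+c^i$ is an intersection of members of $\mathcal R$, some member $S_i$ contains $Q+c^i$ and omits $x_i$. For $l>i$, the set $S_l$ contains $x_i$, so $S_l\neq S_i$. Hence $|\mathcal R|\ge b$, which completes the proof of the converse.

\begin{theorem}
\label{thm:lower}
Let a linear plant satisfy (C) and (G). There is a constant $C_3$ such that the following holds for all large $t$. If every $\rho(w)$, $w\in\B_t$, is an intersection of members of a family $\mathcal R$, then
\[
|\mathcal R|\ \ge\ t^{-C_3}M_t\ \ge\ t^{-C_3}e^{t\hp}.
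\]
\end{theorem}

This bound places no restriction on the number of sets intersected or on how they are selected. The local predictions of an exact block scheme form such a family, with at most $Z(t)$ members. Together with Theorem~\ref{thm:upper}, this yields the main result.

\begin{corollary}[Optimal rate]
\label{cor:main}
For a linear plant satisfying (C) and (G), and for every $p\ge1$,
\[
R_p=\max\{h/p,\ \hp\}.
\]
In particular, $R_p$ does not depend on the output quantizer. If $\hp>0$, it is constant for $p\ge h/\hp$.
\end{corollary}

\subsection{Examples}

\emph{Example 1:}
Consider a scalar plant with $0<A<1$ and $|U|\ge2$. Assume exponential separation: for some $\eta>0$ and all $\ell$, the numbers $f_u(0)$, $u\in U^\ell$, are pairwise at least $\eta^\ell$ apart. Then (C) and (G) hold. Let $\pi$ be the distribution of $\sum_{i\ge0}A^i\mu_i$, with independent $\mu_i$ uniform on $U$. Shmerkin's theorem \cite[Thm.~6.2]{shmerkin} states that, under this separation, every interval of length $\varepsilon$ has $\pi$-measure $O(\varepsilon^\alpha)$, for each $\alpha<\min\{1,h/\lambda\}$.

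The measure $\pi$ is supported in $X$ and is the average of its images under the maps $f_u$, $u\in U^\ell$. So some interval of length $2A^\ell\diam X$ has measure at least $M_\ell|U|^{-\ell}$. It follows that $\hp\le h-\alpha\lambda$ for all such $\alpha$. Thus \eqref{eq:volume} is an equality, and
\[
R_p=\max\Big\{\tfrac1p\log|U|,\ \log(A|U|)\Big\}.
\]

For instance, let $A=2/3$, $U=\{0,1\}$ and $X=[0,3]$. The numbers $f_u(0)$ are multiples of $3^{-\ell}$. They are distinct, because $2/3$ is not a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$. Table~\ref{tab:rates} compares Proposition~\ref{prop:chains} with Corollary~\ref{cor:main}.~\QED

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
\toprule
Number of sensors $p$ & 1 & 2 & 3 & 4\\
\midrule
Non-deterministic chains & 2 & 2 & 2 & 2\\
Chains of width one & 2 & $\ge1.63$ & $\ge1.52$ & $\ge1.47$\\
Optimum $e^{R_p}$ & 2 & $\sqrt2$ & $4/3$ & $4/3$\\
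\bottomrule
\end{tabular}
\caption{Growth factor per time step in Example 1.}
\label{tab:rates}
\end{table}

\emph{Example 2:}
The two-tank plant of \cite{chains} has
\[
A=\begin{bmatrix}0.4&0.25\\0.25&0.4\end{bmatrix},\qquad U=\{1,7,14\}^2,
\]
and thresholds at the levels $10$ and $20$. We take the invariant box $X=[0,40]^2$, which extends the top output cell from $30$ to $40$. The monolithic rate is $\log9$. The decomposition used in \cite{chains} has the same rate, since both sensors receive the whole input.

The level difference $\zeta=x_1-x_2$ obeys
\[
\zeta(t+1)=0.15\,\zeta(t)+u_1(t)-u_2(t),
\]
so $|\zeta(t)|\le19$ for $t\ge1$. For these $t$, the state $x(t+1)$ confines $u_1(t)-u_2(t)$ to an interval of length $5.7$. This difference is $0$ for three inputs, and takes each of the values $\pm6,\pm7,\pm13$ for one input. The interval therefore admits at most three inputs. Going backwards in time gives $M_\ell\le9\cdot3^{\ell-1}$, hence $\hp\le\log3=h/2$. Theorem~\ref{thm:upper} yields $R_2=\log3$, without any appeal to (G).~\QED

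\emph{Example 3:}
Condition (G) cannot be omitted from Corollary~\ref{cor:main}. Let $A=0.9\,I$, $U=\{0,1\}^2$ and $X=[0,10]^2$, with constant output. Then (C) holds, and $\hp\ge\log3.24$ by \eqref{eq:volume}. However, every state set is a product of two intervals, the $k$th of which depends on the $k$th input component only. Two sensors reading one component each are exact and have rate $\log2$.

Now replace the square by its circumscribed disc, which is also invariant. Then (G) holds, since $0.9$ is not a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$. For this state set, $R_p\ge\log3.24$ for every $p$.~\QED

\section{Conclusions}

The growth of exact decentralized $\ell$-complete estimators has been studied for stable, invertible linear plants with finite input sets and polyhedral quantizers. Non-deterministic chains do not lower the growth rate for these plants. Clustered chains, combined with a sphere construction, achieve every rate above $\max\{h/p,\hp\}$. Under controllability and general position this value is optimal, so the preimage entropy is the part of the rate that cannot be distributed.

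The results are asymptotic. Approaching the optimal rate may require long blocks, and the stored local sets may be unions of many pieces. It remains open how the best rate depends on the block length, and what replaces the formula when (G) fails or when the plant has unmeasured disturbances.

\end{document}
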